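# The exact range of constant inertia for the self-adaptive stepsize in split feasibility and convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The self-adaptive stepsize of López et al. for split feasibility problems is Polyak's stepsize for a distance function. We determine exactly when it can be combined with a constant inertial parameter $\theta\in(0,1)$. With a constant relaxation $\lambda$, the inertial Polyak method converges weakly on every consistent convex inequality whose subgradients are bounded on bounded sets if and only if $\lambda(1-\theta+2\theta^2)\le 2(1-\theta)^2$. For the heavy-ball form the condition is $\lambda(1+\theta)\le2(1-\theta)^2$.

The main result is necessity. For every other choice of parameters, the method has an attracting cycle on a smooth, strongly convex function, in a finite dimension that depends on the parameters. The inertial form also has one on a split feasibility problem with an isometric operator and a Slater point. We further show that a nondecreasing denominator enlarges the range to $\lambda<2(1-\theta)$, and that this bound cannot be increased. In particular, the inertia threshold for remotest projections onto arbitrarily many sets is $1/2$.

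**MSC:** 47J25; 65K05; 65K10; 90C25

**Keywords:** Split feasibility problem; Inertial extrapolation; Self-adaptive technique; Polyak stepsize; Attracting cycle

## 1 Introduction

Let $H$, $H_1$, $H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be bounded and linear. Given finitely many closed convex sets $C_i\subset H_1$ and $Q_j\subset H_2$, the multiple-set split feasibility problem (MSSFP) of Censor et al. [2] asks for

$$\bar x\in\bigcap_i C_i\quad\text{with}\quad A\bar x\in\bigcap_j Q_j. \tag{1}$$

With one set in each space, this is the split feasibility problem (SFP) of Censor and Elfving [3]. Byrne's CQ algorithm [4] solves the SFP with a stepsize that depends on $\|A\|$. Yang [5] replaced sublevel sets by subgradient half-spaces, and López et al. [6] removed the dependence on $\|A\|$.

Put $\Phi(x)=\frac12\sum_i\operatorname{dist}^2(x,C_i)+\frac12\sum_j\operatorname{dist}^2(Ax,Q_j)$. Combining the stepsize of [6] with inertia gives

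$$y_n=x_n+\theta(x_n-x_{n-1}),\qquad x_{n+1}=y_n-\rho\,\frac{\Phi(y_n)}{\|\nabla\Phi(y_n)\|^2}\nabla\Phi(y_n), \tag{2}$$

where the correction is zero if $\Phi(y_n)=0$. This is Polyak's subgradient step [7] for the convex function $\sqrt{2\Phi}$, with relaxation $\lambda=\rho/2$.

Taddele, Kumam and Gebrie [1] proved strong convergence of a half-space method of this type with viscosity weights $\alpha_n$. As is common in this literature, they require

$$\frac{\theta_n}{\alpha_n}\|x_n-x_{n-1}\|\to0. \tag{3}$$

This condition reduces inertia to a vanishing error. Their experiments, however, use the constants $\theta=0.8$ and $\theta=0.75$. This raises the question of how much constant inertia the self-adaptive stepsize admits.

With the stepsize $1/\|A\|^2$, the inertial CQ algorithm converges weakly for every $\theta<1$; see [8]. For (2), the available argument is the one developed for resolvents and averaged operators by Alvarez and Attouch [9], Maingé [10], and Attouch and Cabot [11]. It requires $\lambda(1-\theta+2\theta^2)<2(1-\theta)^2$, which means $\theta<1/3$ when $\lambda=1$. The obstruction behind that bound is a rotation. Since (2) follows the gradient of one convex function, a better bound might be expected.

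The same question arises for Polyak's stepsize with heavy-ball momentum [12]. Positive results there adapt the momentum, modify the stepsize, or restrict the parameters [13–15]. The cycles found by Lessard et al. [16] and Goujaud et al. [17] concern constant stepsizes.

We prove that no better bound exists, even in finite dimension under smoothness and strong convexity (Theorem 3.2). Beyond the bound, failure occurs on an open set of starting points and survives small viscosity terms (Corollary 3.3). We then give a rule with a larger range that still needs no operator norm (Theorem 3.4).

Sufficiency in Theorem 3.2 follows the energy argument of [9–11], with an additional step for the boundary case. The construction proving necessity is, to our knowledge, new. It uses two earlier ideas: fitting a convex function to a prescribed cycle [17], and moving slowly along a long curve on a sphere, as in the examples of Hundal [18] and of Bauschke and Tung [19].

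## 2 Preliminary

**Lemma 2.1** ([20]) *Let $S\subset H$ be nonempty. Suppose that $\|x_n-z\|$ converges for each $z\in S$ and that all weak cluster points of $\{x_n\}$ lie in $S$. Then $\{x_n\}$ converges weakly to a point of $S$.*

We regard a two-step iteration in a Euclidean space as a map $\Psi:(x_{n-1},x_n)\mapsto(x_n,x_{n+1})$.

**Definition 2.2** An *attracting cycle* is a nonconstant orbit of some period $P$, near which $\Psi$ is $C^1$, and at which the derivative of $\Psi^P$ has spectral radius less than one.

In a suitable norm, $\Psi^P$ contracts a small ball about a point of such a cycle. This gives the following standard facts.

**Lemma 2.3** *An attracting cycle attracts all nearby starting points. Every map sufficiently $C^1$-close to $\Psi$ near the cycle has a nearby attracting cycle. An orbit that starts nearby and is computed with uniformly small errors stays near the cycle.*

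Fix an even $C^\infty$ function $\varphi\ge0$ with support $[-\frac12,\frac12]$, strictly decreasing on $[0,\frac12]$, with $\|\varphi\|_{L^2}=1$. Its autocorrelation $k(D)=\int\varphi(x)\varphi(x+D)\,dx$ is smooth and vanishes for $D\ge1$. Moreover,

$$k'(D)=\int_0^\infty\varphi'(x)\,[\varphi(x-D)-\varphi(x+D)]\,dx<0\qquad(0<D<1).$$

The next lemma follows by direct integration.

**Lemma 2.4** *For $\Lambda>2$, define $u(\sigma)=\sum_{j\in\mathbb Z}(-1)^j\varphi(\,\cdot-\sigma-j\Lambda)\in L^2(0,\Lambda)$. Then $u$ is a smooth curve of unit vectors, $u(\Lambda)=-u(0)$, and $\|u^{(i)}(\sigma)\|=\|\varphi^{(i)}\|_{L^2}$ for all $i$. For $0\le D\le\Lambda$,*

$$\langle u(\sigma),u(\sigma+D)\rangle=K(D):=k(D)-k(\Lambda-D).$$

*Thus $K'\le0$ on $[0,\Lambda]$, $K'<0$ on $(0,1)\cup(\Lambda-1,\Lambda)$, and $K=0$ on $[1,\Lambda-1]$.*

## 3 Main result

Call $f:H\to\mathbb R$ *admissible* if it is continuous and convex, $\partial f$ is bounded on bounded sets, and $S=\{f\le0\}$ is nonempty. Convex minimization with a known optimal value fits this setting after that value is subtracted.

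---

**Algorithm 1** Polyak's stepsize with constant inertia

**Initialization:** Choose $x_0,x_1\in H$, $0<\theta<1$, $0\le\beta\le\theta$ and $\lambda>0$.

For $n\ge1$, compute

$$\begin{cases}y_n=x_n+\beta(x_n-x_{n-1}),\\ x_{n+1}=x_n+\theta(x_n-x_{n-1})-\lambda r_n,\end{cases}$$

where $r_n=f(y_n)g_n/\|g_n\|^2$ with $g_n\in\partial f(y_n)$ if $f(y_n)>0$, and $r_n=0$ otherwise.

---

*Remark 3.1* The choice $\beta=\theta$ is the inertial form, which contains (2). The choice $\beta=0$ is the heavy-ball form. We write

$$\Delta_n=x_n-x_{n-1},\qquad\kappa=\theta-\beta(1-\theta)>0,\qquad\lambda^*=\frac{2(1-\theta)^2}{1-\theta+2\kappa}.$$

**Theorem 3.2** *For the parameters of Algorithm 1, the following are equivalent:*

(i) $\lambda\le\lambda^*$.

(ii) *For every admissible $f$ on any real Hilbert space, every sequence generated by Algorithm 1 converges weakly to a point of $S$.*

(iii) *Algorithm 1 has no attracting cycle for any $d$ and any strongly convex $C^\infty$ function $f:\mathbb R^d\to\mathbb R$ with Lipschitz gradient and $\min f=0$.*

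*Proof* Clearly (ii) implies (iii). Assume (i), fix $z\in S$, and put

$$w_n=x_n-\theta x_{n-1}-(1-\theta)z=(1-\theta)(y_n-z)+\kappa\Delta_n. \tag{4}$$

Then $w_{n+1}=w_n-\lambda r_n$ and $\Delta_{n+1}=\theta\Delta_n-\lambda r_n$. Convexity gives $\langle r_n,y_n-z\rangle\ge\|r_n\|^2$. Expanding the squares in $E_n=\|w_n\|^2+\kappa\|\Delta_n\|^2$, we obtain

$$E_{n+1}\le E_n-2\lambda(1-\theta)\Big(1-\frac{\lambda}{\lambda^*}\Big)\|r_n\|^2-\frac{\kappa(1+\theta)}{1-\theta}\|\Delta_{n+1}-\Delta_n\|^2. \tag{5}$$

Hence $\{x_n\}$ is bounded and $\Delta_{n+1}-\Delta_n\to0$. For each fixed $j$ we have $x_{n+j}-x_n=j\Delta_n+o(1)$, so boundedness forces $\Delta_n\to0$. It follows that $r_n\to0$ and $\max\{f(y_n),0\}\to0$. Thus all weak cluster points lie in $S$. Since $E_n$ converges, so does $\|x_n-z\|$, and Lemma 2.1 gives (ii).

For the rest of the proof, assume $\lambda>\lambda^*$. We construct an attracting cycle. It passes through the origin along a line, coasts outward, and then bends into a long spiral. Its norm grows on the spiral, after which it returns to the same line from the opposite side. Set

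$$v=\frac{\lambda}{1-\theta},\qquad\Gamma=\frac{1+\theta}{2}-\beta(1-\theta)-\frac{(1-\theta)^2}{\lambda}.$$

Our assumption is equivalent to $\Gamma>0$.

For a positive multiple of $|t|^p$, Algorithm 1 is the scalar recurrence

$$\eta_n=\xi_n+\beta(\xi_n-\xi_{n-1}),\qquad\xi_{n+1}=\xi_n+\theta(\xi_n-\xi_{n-1})-\frac{\lambda}{p}\eta_n. \tag{6}$$

Its solutions satisfy

$$\eta_{n+1}-\eta_n=\kappa(\xi_n-\xi_{n-1})-(1+\beta)\frac{\lambda}{p}\eta_n. \tag{7}$$

**Claim 1:** *There are $p_0>1$ and $J\ge2$ such that (6), with $p=p_0$ and $\xi_0=\xi_1=1$, gives $\eta_1,\dots,\eta_{J-1}>0>\eta_J$.*

Let $1<p<\lambda/\lambda^*$, and suppose that all $\eta_n\ge0$. Then $\xi_n$ is nonincreasing and $\xi_n\ge\eta_n\ge0$. The numbers $\omega_n=\xi_n-\theta\xi_{n-1}$ satisfy $\omega_{n+1}=\omega_n-(\lambda/p)\eta_n$. Therefore $\sum\eta_n<\infty$, $\xi_n\to0$ and $\omega_n\downarrow0$.

Summing $(1-\theta)\eta_n=\omega_n-\kappa(\xi_n-\xi_{n-1})$ over $n\ge1$ gives

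$$(1-\theta)^2p/\lambda\ge\omega_1+\kappa=1-\theta+\kappa.$$

This implies $\lambda/p\le\lambda^*$, a contradiction. Finally, each $\eta_n$ is a nonzero polynomial in $1/p$, so we can choose $p_0\in(1,\lambda/\lambda^*)$ for which none vanishes. This proves Claim 1.

*The passage through the origin.* Let $h>0$ be small. From now on, $\xi_n,\eta_n$ denote the solution of (6) with exponent $p_0$ and initial values $\xi_0=e^h$, $\xi_1=1$. By continuity and (7),

$$\eta_1>\dots>\eta_{J-1}>0>\eta_J,\qquad\xi_J<\xi_{J-1}.$$

Define $p=p(h)$ by

$$\frac{\lambda}{p}=\frac{(1-e^{-h})(e^{-h}-\theta)}{(1+\beta)e^{-h}-\beta}.$$

As $h\to0$, we have $ph\to v$. With this exponent, (6) has the characteristic roots $e^{-h}$ and $z_h$, where $z_h\to\theta$. Let $\hat\xi_n,\hat\eta_n$ be its solution with $\hat\xi_0=-\xi_{J-1}$ and $\hat\xi_1=-\xi_J$. Then

$$\hat\xi_n=Be^{-nh}+B'z_h^n, \tag{8}$$

and $B,B'$ converge as $h\to0$. Consequently $e^{nh}\hat\eta_n$ converges uniformly in $n\ge1$ to a sequence $\hat\eta^0_n$. By (7), this sequence increases from $\hat\eta_1^0>0$ to $B_0=\lim B$.

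Fix $T\ge1$ with $B_0e^{-T}<\min\{1,\hat\eta^0_1\}$, and put $n_0=\lceil T/h\rceil$. For small $h$,

$$\hat\eta_n>\hat\eta_{n_0}>0\qquad(1\le n<n_0). \tag{9}$$

For $n\le h^{-1/2}$, this follows from the uniform convergence. For larger $n$, the second term of (8) is smaller than any power of $h$, so $\hat\eta_n$ decreases up to $n_0$.

*The spiral.* Let $T'=n_1h$, where $n_1$ is a large integer. Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ outside $(T+1,T'-1)$ and $0$ on $[T+2,T'-2]$. Its two transition profiles are fixed independently of $h$ and $n_1$. Define

$$\sigma(t)=\int_0^t(1-\chi),\qquad\Lambda=\sigma(T'),\qquad a(t)=\log B-\int_0^t\chi+\varepsilon\sigma(t),$$

where $\varepsilon$ is determined by $a(T')=0$. The number $\varepsilon\Lambda=\int_0^{T'}\chi-\log B$ is positive, bounded and independent of $n_1$. We may therefore choose $n_1$ so that $0<\varepsilon\le h^2$ and $\Lambda>2$.

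With $u$ from Lemma 2.4, put $u_0=u(0)$ and $\gamma(t)=e^{a(t)}u(\sigma(t))$. Then

$$\gamma(t)=Be^{-t}u_0\quad(t\le T+1),\qquad\gamma(t)=-e^{T'-t}u_0\quad(t\ge T'-1).$$

On $[0,T']$, the function $a$ and the first three derivatives of $\gamma$ are bounded, and $\|\gamma'\|$ is bounded away from zero. These bounds, and all implied constants below, are independent of $h$.

*The cycle.* Define

$$\begin{aligned}x_n&=\hat\xi_nu_0&&(0\le n\le n_0+1),\\x_n&=\gamma(nh)&&(n_0+1<n\le n_1),\\x_{n_1-1+j}&=-\xi_ju_0&&(0\le j\le J).\end{aligned}$$

These formulas agree where they overlap, and they extend to a sequence of period $P=n_1+J-2$. Put $y_n=x_n+\beta\Delta_n$ and $r_n=(\theta\Delta_n-\Delta_{n+1})/\lambda$. Split one period into

$$I_1=\{1,\dots,n_0-1\},\qquad I_2=\{n_0,\dots,n_1-1\},\qquad I_3=\{n_1,\dots,P\}.$$

Let $I_2'$ consist of $n_0$ and those $n\in I_2$ with $(n-1)h\ge T'-1$. For indices in $I_1\cup I_2'\cup I_3$, the point $y_n$ is a nonzero multiple of $u_0$. Moreover, $r_n=y_n/p$ on $I_1\cup I_2'$, and $r_n=y_n/p_0$ on $I_3$.

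By (8), $x_n=\gamma(nh)+O(h^3)$ for $n_0-1\le n\le n_1$. For $m\in I_2$ and $s=mh$, Taylor's formula gives

$$\begin{aligned}y_m&=\gamma(s)+\beta h\gamma'(s)+O(h^2),\\ \lambda r_m&=-(1-\theta)h\gamma'(s)-\tfrac{1+\theta}{2}h^2\gamma''(s)+O(h^3).\end{aligned} \tag{10}$$

Thus all $r_m$ are nonzero. Define

$$\ell_m(x)=1+\frac{\langle r_m,x-y_m\rangle}{\|r_m\|^2}.$$

A differentiable function with value $F_m>0$ at $y_m$ produces the step $r_m$ exactly when its linearization there is $F_m\ell_m$. We now choose these values.

Set $F_n=e^{-ph(n-n_0)}$ for $n\in I_2$. Define a strictly convex function on the line $\mathbb Ru_0$ by

$$\psi(tu_0)=(t/\hat\eta_{n_0})^p,\qquad\psi(-tu_0)=c_*\max\{(t/t_*)^p,(t/t_*)^{p_0}\}\qquad(t\ge0).$$

Here $t_*=e^{h/2}\eta_1$, and $c_*>0$ is chosen so that $\psi(y_{n_1-1})=F_{n_1-1}$. Set $F_n=\psi(y_n)$ on $I_1\cup I_3$. For $m\in I_1\cup I_2'\cup I_3$, the function $F_m\ell_m$ is then the tangent to $\psi$ at $y_m$, composed with the orthogonal projection onto $\mathbb Ru_0$.

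**Claim 2:** *For small $h$, we have $\ell_m(0)<0$ for every $m$.*

On $I_1\cup I_3$, this value is $1-p$ or $1-p_0$. For $m\in I_2$, put $M_m=\lambda(\langle r_m,y_m\rangle-\|r_m\|^2)$, so that

$$\ell_m(x)<0\iff\lambda\langle r_m,x\rangle<M_m. \tag{11}$$

Differentiating $\|\gamma\|^2=e^{2a}$ gives $\langle\gamma',\gamma\rangle=a'e^{2a}$ and $\langle\gamma'',\gamma\rangle=(a''+2a'^2)e^{2a}-\|\gamma'\|^2$. Also, $a'=-\chi+O(h^2)$ and $a''=-\chi'+O(h^2)$. Hence (10) yields, at $s=mh$,

$$M_m=(1-\theta)h\chi e^{2a}+\Gamma h^2\|\gamma'\|^2+O\big(h^2(\chi+|\chi'|)\big)+O(h^3).$$

Since $\chi\ge0$, Taylor's formula gives $|\chi'|^2\le2\|\chi''\|_\infty\chi$. By Young's inequality, the error terms are therefore at most half of the first term plus $O(h^3)$. As $\Gamma>0$, there is $c>0$ such that

$$M_m\ge c\,\big(h\chi(s)+h^2\big). \tag{12}$$

This proves Claim 2.

**Claim 3:** *There is $\delta\in(0,\frac12)$ such that, for small $h$ and distinct $m,n\in I_2$, we have $F_m\ell_m(y_n)<F_n$. If $(n-m)h>\delta$, then in fact $\ell_m(y_n)<0$.*

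Put $j=n-m$, $s=mh$ and $t=nh$. The first assertion reads $\ell_m(y_n)<e^{-phj}$.

*Case 1:* $|j|h\le\delta$. By (10), $\ell_m(y_n)=1-vj+O(\delta|j|)$. Since $ph\to v>0$, there is $c_0>0$ such that $e^{-phj}\ge1-phj+c_0|j|$ for all integers $j\ne0$. Fix $\delta$ sufficiently small, and the inequality follows for small $h$.

*Case 2:* $jh<-\delta$. Here $\ell_m(y_n)=O(1/h)$, whereas $e^{-phj}\ge e^{p\delta}$ and $p\sim v/h$.

*Case 3:* $jh>\delta$. Put $D=\sigma(t)-\sigma(s)\in[0,\Lambda]$ and $R=e^{a(t)-a(s)}$. The ratio $R$ is bounded above and away from zero. Lemma 2.4 gives

$$-\langle\gamma'(s),\gamma(t)\rangle=e^{2a(s)}R\,\big[\chi(s)K(D)+(1-\chi(s))K'(D)\big]+O(h^2). \tag{13}$$

Suppose first that $1-\nu\le D\le\Lambda-1+\nu$, where $\nu>0$ is small. Then $|K(D)|+|K'(D)|+|K''(D)|\le\varpi(\nu)$, where $\varpi$ depends only on $k$ and tends to zero with $\nu$. Both $\langle\gamma''(s),\gamma(t)\rangle$ and $\langle\gamma'(s),\gamma'(t)\rangle$ are $O(\varpi(\nu))$. Using (10), (13) and $K'\le0$, we get

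$$\lambda\langle r_m,y_n\rangle\le C\varpi(\nu)\big(h\chi(s)+h^2\big)+O(h^3).$$

Fix $\nu$ with $C\varpi(\nu)<c/2$. Then (11) and (12) give $\ell_m(y_n)<0$.

For the remaining values of $D$, (10) and (13) give

$$\lambda\|r_m\|^2\ell_m(y_n)=(1-\theta)he^{2a(s)}\Big[\chi(s)\big(RK(D)-1\big)+(1-\chi(s))RK'(D)\Big]+O(h^2). \tag{14}$$

It suffices to bound the bracket above by a negative constant.

We first check that $RK(D)\le1-c_1$ for a constant $c_1>0$. This is clear if $D\ge1$. If $D<1$, then $R\le e^{h^2}e^{-(t-s-D)}$, and one of the nonnegative numbers $D$ and $t-s-D$ is at least $\delta/2$. Hence $RK(D)\le e^{h^2}\max\{k(\delta/2),e^{-\delta/2}\}$, as required.

If $\chi(s)\ge\frac12$, the bracket is at most $-c_1/2$. If $\chi(s)<\frac12$, then $\sigma'\ge\frac14$ on an interval of fixed length centered at $s$. Thus $D\ge c_2$ and $\Lambda-D\ge\sigma(s)\ge c_2$ for a constant $c_2>0$. One of $D$ and $\Lambda-D$ then lies in $[c_2,1-\nu]$, so $K'(D)$ is bounded above by a negative constant. This proves Claim 3.

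**Claim 4:** *For distinct $m,n\in\{1,\dots,P\}$, either $F_m\ell_m(y_n)<F_n$ or $(y_m,r_m,F_m)=(y_n,r_n,F_n)$.*

For $m,n\in I_1\cup I_3$, this follows from the strict convexity of $\psi$. Claim 3 covers $m,n\in I_2$. Four cases remain. Write $l=n_1-1$.

(a) Let $m\in I_2$ and $n\in I_1$. The slope $F_m/\|r_m\|$ decreases along $I_2$, because $\|r_{m+1}\|/\|r_m\|=1+O(h)$ and $ph\to v$. Claim 3 and (9) therefore give

$$F_m\ell_m(y_n)\le F_{n_0}+\frac{F_{n_0}}{\|r_{n_0}\|}\|y_n-y_{n_0}\|=F_{n_0}\ell_{n_0}(y_n)<\psi(y_n)=F_n.$$

(b) Let $m\in I_1$ and $n\in I_2$. Claim 3 gives $\ell_{n_0}(y_n)\le1$, that is, $\langle y_n,u_0\rangle\le\hat\eta_{n_0}$. By (9), on this half-line the tangent at $y_m$ lies strictly below the tangent at $y_{n_0}$. Hence $F_m\ell_m(y_n)<F_{n_0}\ell_{n_0}(y_n)\le F_n$.

(c) Let $m\in I_2$ and $n\in I_3$. The point $y_n$ lies strictly between $0$ and $y_l$. If $(l-m)h>\delta$, then $\ell_m$ is negative at both endpoints by Claims 2 and 3. Otherwise $m\in I_2'$, and the strict convexity of $\psi$ applies.

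(d) Let $m\in I_3$ and $n\in I_2$. If $\langle y_n,-u_0\rangle\ge\|y_l\|$, comparison of tangents gives $F_m\ell_m(y_n)<F_l\ell_l(y_n)\le F_n$. Otherwise $F_m\ell_m(y_n)<F_m\ell_m(y_l)<F_l\le F_n$.

This proves Claim 4.

**Claim 5:** *Some function of the type in* (iii) *has an attracting cycle.*

Fix $h$ small enough for the preceding claims, and work in the finite-dimensional span $X$ of the cycle. Discard repeated triples $(y_m,r_m,F_m)$. Let $\Pi_m$ be the orthogonal projection onto $\mathbb Rr_m$, and define the positive definite operators

$$G_m=\frac{F_m}{\|r_m\|^2}\Big[\Big(1-\frac1p\Big)\Pi_m+\frac1p(I-\Pi_m)\Big].$$

For $\tau>0$, put $\phi_0=0$ and

$$\phi_m(x)=F_m\ell_m(x)+\tau\sqrt{\tau^2+\langle G_m(x-y_m),x-y_m\rangle}-\tau^2.$$

These functions are convex and smooth, with bounded first and second derivatives. At $y_m$, the function $\phi_m$ has linearization $F_m\ell_m$ and Hessian $G_m$. For small $\tau$, Claims 2 and 4 show that $\phi_n$ is the unique largest one at $y_n$, and $\phi_0$ is the unique largest one at the origin.

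Let $f_0(x)=\mathbb E\max_m(\phi_m(x)+Z_m)$, where the $Z_m$ are independent and have a smooth even density with sufficiently small support. Then $f_0$ is convex and $C^\infty$, with bounded Hessian. It equals $\phi_n$ near $y_n$ and vanishes near the origin, so $\min f_0=0$. Our periodic sequence is an orbit of Algorithm 1 for $f_0$.

The field $r=f_0\nabla f_0/\|\nabla f_0\|^2$ has derivative

$$r'(y_m)=\Pi_m+\frac{\|r_m\|^2}{F_m}(I-2\Pi_m)G_m=\frac1p\,I.$$

Hence the linearization along the cycle is (6) in each coordinate. Its characteristic roots $e^{-h}$ and $z_h$ lie in $(0,1)$, so the cycle is attracting. By Lemma 2.3, an attracting cycle persists for the strongly convex function $f=f_0+\mu\|\cdot\|^2$ when $\mu>0$ is small. Thus (iii) fails, and the theorem is proved. □

We return to problem (1). For sublevel sets of admissible functions, the *half-space version* of (2) replaces each set in $\Phi$ by its subgradient half-space at $y_n$ or $Ay_n$.

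**Corollary 3.3** *Let $0<\theta<1$ and $\rho>0$. Iteration (2) converges weakly to a solution of every consistent MSSFP, from all starting points, if and only if*

$$\rho\,(1-\theta+2\theta^2)\le4(1-\theta)^2. \tag{15}$$

*The same holds for its half-space version.*

*If (15) fails, each version has an attracting cycle on a finite-dimensional SFP with $C=H_1$, $A^*A=I$ and $A0\in\operatorname{int}Q$. On that problem, let $V$ be any contraction and replace the update $z_n$ of (2) by $x_{n+1}=\alpha_nV(y_n)+(1-\alpha_n)z_n$. If the weights $\alpha_n\ge0$ are uniformly small enough, convergence still fails on an open set of starting points.*

*Proof* Take $\beta=\theta$ and $\lambda=\rho/2$. Sufficiency for (2) is Theorem 3.2 for $f=\sqrt{2\Phi}$.

For the half-space version, let $\Phi_n$ be the relaxed function, and put $r_n=2\Phi_n\nabla\Phi_n/\|\nabla\Phi_n\|^2$, evaluated at $y_n$. Every solution $z$ satisfies $\langle\nabla\Phi_n(y_n),y_n-z\rangle\ge2\Phi_n(y_n)$. Thus (5) holds, and again $\Delta_n\to0$ and $r_n\to0$. Since $\|\nabla\Phi_n\|^2$ is at most a fixed multiple of $\Phi_n$, we get $\Phi_n(y_n)\to0$. The subgradients are bounded, so the constraint violations tend to zero. Lemma 2.1 applies as before.

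Suppose that (15) fails. Take $f:X\to\mathbb R$ from Claim 5 and put $\tilde f=f-\epsilon$, with $\epsilon>0$ small. For the half-space version, choose $A=I$ and $Q=\{\tilde f\le0\}$. The iteration is Algorithm 1 for $\tilde f$, so Lemma 2.3 gives an attracting cycle.

For (2), choose $H_2=X\times\mathbb R$, $Ax=(x,0)$ and $Q=\{(x,t):t\ge\epsilon\tilde f(x)\}$. Near the points $y_n$, the projection of $Ax$ onto $Q$ is $(x',\epsilon\tilde f(x'))$, where $x'+\epsilon^2\tilde f(x')\nabla f(x')=x$. Therefore

$$\frac{2\Phi(x)\nabla\Phi(x)}{\|\nabla\Phi(x)\|^2}=\big(1+\epsilon^2\|\nabla f(x')\|^2\big)\frac{\tilde f(x')\nabla f(x')}{\|\nabla f(x')\|^2}.$$

As $\epsilon\to0$, this converges in $C^1$ near those points to $f\nabla f/\|\nabla f\|^2$. Lemma 2.3 again gives an attracting cycle. Its last assertion covers the viscosity terms. □

Along the spiral, the gradient norm decreases geometrically, and it recovers when the orbit passes the origin. The safeguard in [1] takes the maximum of the current gradient norm and $1$. Keeping the earlier norms in this maximum gives a larger range.

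The following energy is related to the heavy-ball analysis in [21]. Monotone versions of Polyak's stepsize are also used in [15].

**Theorem 3.4** *Let $f$ be admissible and write $f^+=\max\{f,0\}$. In Algorithm 1, replace $r_n$ by*

$$r_n=\frac{f^+(y_n)}{d_n^2}\,g_n,\qquad g_n\in\partial f(y_n),\qquad d_n=\max\{d_{n-1},\|g_n\|\},\qquad d_0=1. \tag{16}$$

*If $\lambda<2(1-\theta)$, then $\sum_nf^+(y_n)^2<\infty$ and $\{x_n\}$ converges weakly to a point of $S$. If $\lambda>2(1-\theta)$, there is a nonconstant periodic orbit for the maximum of the distances to finitely many half-spaces with a common interior point.*

*Proof* Put $b_n=f^+(y_n)$ and $a_n=f^+(x_n)$. Since $(1+\beta)x_n=y_n+\beta x_{n-1}$, convexity gives $(1+\beta)a_n^2\le b_n^2+\beta a_{n-1}^2$. Hence

$$2d_n^2\langle r_n,\Delta_n\rangle=\frac{2b_n\langle g_n,y_n-x_{n-1}\rangle}{1+\beta}\ge\frac{2b_n(b_n-a_{n-1})}{1+\beta}\ge\frac{b_n^2-a_{n-1}^2}{1+\beta}\ge a_n^2-a_{n-1}^2.$$

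Also, $\langle r_n,y_n-z\rangle\ge b_n^2/d_n^2\ge\|r_n\|^2$ for $z\in S$. With $w_n$ from (4), define $\tilde E_n=\|w_n\|^2+\lambda\kappa a_{n-1}^2/d_n^2$. Since $d_n$ is nondecreasing,

$$\tilde E_{n+1}\le\tilde E_n-\lambda\big(2(1-\theta)-\lambda\big)\frac{b_n^2}{d_n^2}.$$

Let $\lambda<2(1-\theta)$. Then $\{w_n\}$ is bounded. From $x_n-z=\theta(x_{n-1}-z)+w_n$, the sequences $\{x_n\}$ and $\{d_n\}$ are bounded too. Therefore $\sum b_n^2<\infty$, and $r_n$, $\Delta_n$ and $a_n$ tend to zero. Convergence of $\tilde E_n$ gives convergence of $\|x_n-z\|$, and Lemma 2.1 applies. The periodic orbit is given in Example 4.1. □

*Remark 3.5* For a consistent MSSFP with $C_i=\{c_i\le0\}$ and $Q_j=\{q_j\le0\}$, where $c_i,q_j$ are admissible, take $f=\max_{i,j}\{c_i,q_j\circ A\}$. Rule (16) needs no knowledge of $\|A\|$.

For $f=\max_i\operatorname{dist}(\cdot,C_i)$ we have $d_n=1$. We may then take $r_n=y_n-P_{C_{i_n}}y_n$, where $C_{i_n}$ is a set farthest from $y_n$. Thus inertial remotest projections, $x_{n+1}=P_{C_{i_n}}y_n$, converge weakly on every consistent finite family if $\theta<1/2$. They can cycle if $\theta>1/2$.

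## 4 Examples

*Example 4.1* Let $\lambda>2(1-\theta)$. Extend the standard basis of $\mathbb R^N$ by $e_{n+N}=-e_n$. Put $L=\lambda/(1+\theta^N)$ and

$$X_j=\frac{L}{1-\theta}\Big(\theta^j-\frac{1+\theta^N}{2}\Big)\quad(0\le j\le N),\qquad X_{j+N}=-X_j.$$

The sequence $x_n=\sum_{j=0}^{N-1}X_je_{n-j}$ has period $2N$ and satisfies $\Delta_{n+1}=\theta\Delta_n-\lambda e_n$.

The coordinates of $y_n$ are $Y_j=\langle y_n,e_{n-j}\rangle=X_j+\beta(X_j-X_{j-1})$. We have $Y_1<Y_0$, and $Y_{j+1}-Y_j=-\kappa L\theta^{j-1}$ for $1\le j<N$. Since $Y_N=-Y_0$, it follows that $|Y_j|<Y_0$ for $0<j<N$.

As $N\to\infty$, $Y_0\to\lambda/(2(1-\theta))>1$. Fix $N$ with $Y_0>1$ and take the $2N$ half-spaces

$$C_i=\{x:\langle x,e_i\rangle\le Y_0-1\},\qquad1\le i\le2N.$$

Their intersection is a cube centered at the origin. The unique half-space farthest from $y_n$ has normal $e_n$ and lies at distance one. Thus (16) gives $r_n=e_n$, which completes the proof of Theorem 3.4.

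*Example 4.2* Condition (3) cannot be omitted from [1, Theorem 3.2]. Let $\rho>4(1-\theta)$, and use Example 4.1 with $\beta=\theta$ and $\lambda=\rho/2$. Describe the $C_i$ by affine functions and take every $Q_j$ to be the whole space. In Algorithm 1 of [1], the relaxed half-spaces are then the sets themselves and all denominators equal one. The step before viscosity is $z_n=y_n-\lambda e_n=x_{n+1}$.

Let $U$ be the orthogonal map with $Ue_n=e_{n+1}$, and put

$$V=U\big((1+\theta)I-\theta U^{-1}\big)^{-1}.$$

Since $U^N=-I$, the number $1$ is not an eigenvalue of $U$. Hence the normal operator $V$ has norm less than one. Moreover, $Vy_n=x_{n+1}$. The periodic sequence is therefore an exact orbit of that algorithm for every choice of $\{\alpha_n\}$.

This applies to both pairs $(\theta,\rho)=(0.8,1)$ and $(0.75,3.5)$ used in the experiments of [1]. For the first pair, $N=9$ suffices.

*Example 4.3* Oikonomou and Loizou [15] propose a momentum-corrected Polyak stepsize for the heavy-ball method and analyze it under a restriction on the momentum. In the deterministic case with $\min f=0$, it is

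$$(1-\theta)\min\Big\{\frac{f(x_n)}{c\,\|\nabla f(x_n)\|^2},\ \gamma_b\Big\},\qquad c,\gamma_b>0.$$

Apply Theorem 3.2 with $\beta=0$ and $\lambda=(1-\theta)/c$. Multiplying $f$ by a large constant makes the cap $\gamma_b$ inactive near the cycle. Thus, for every $\gamma_b$ and every $\theta\in(0,1)$ with $\theta>(2c-1)/(2c+1)$, this rule has an attracting cycle on some smooth, strongly convex function. For $c=1$, this covers all $\theta>1/3$.

**Table 1** Exact thresholds for $\theta$

| Method | $\lambda=1$ | $\lambda=1/2$ |
|---|---|---|
| Polyak stepsize, heavy-ball form | $(5-\sqrt{17})/4\approx0.219$ | $(9-\sqrt{33})/8\approx0.407$ |
| Polyak stepsize, inertial form; iteration (2) with $\rho=2\lambda$ | $1/3$ | $1/2$ |
| Rule (16); remotest projections | $1/2$ | $3/4$ |

## 5 Conclusions

We have found the exact set of constant parameters for which Polyak's stepsize, and hence the self-adaptive stepsize for the MSSFP, always converges in the presence of inertia. Outside this set the method has attracting cycles on regular finite-dimensional problems, so some safeguard or modification is necessary. A nondecreasing denominator is one such modification. It raises the admissible relaxation from order $(1-\theta)^2$ to order $1-\theta$.

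The dimension and condition number in Theorem 3.2 depend on the parameters and may be very large. We have not determined the thresholds in a fixed dimension or for quadratic functions, nor the boundary case $\lambda=2(1-\theta)$ of Theorem 3.4.
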